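\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsfonts,amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\Tr{\operatorname{Tr}}
\def\Ad{\operatorname{Ad}}
\def\PPT{\operatorname{PPT}}
\def\LOCC{\operatorname{LOCC}}
\def\dec{\operatorname{dec}}
\def\sn{\operatorname{sn}}
\def\re{\operatorname{Re}}
\def\qed{\hfill$\square$}

\begin{document}

\title{Exact capacity and reversibility of bipartite unitary interactions under PPT assistance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An interaction between two quantum systems can create entanglement, and entanglement can be spent to simulate an interaction. We determine the optimal rates of both tasks for every finite-dimensional bipartite unitary when positive-partial-transpose-preserving (PPT-preserving) channels are free, and we prove that the two rates are equal. Their common value has an additive, single-letter formula, obtained by complex interpolation between the operator norm and the norm behind the bidirectional max-Rains information. It can be approximated within $\varepsilon$ by a semidefinite program of size polynomial in the dimension and $1/\varepsilon$. The simulation answers adaptive calls one at a time, so nonlocal unitaries are reversibly interconvertible under PPT assistance. We evaluate the formula for all two-qubit controlled-phase gates. We also exhibit gates of local dimension $d$ whose PPT-assisted capacity is at least $\frac12\log_2d-1$, although their quantum and secret-key capacities with local operations and classical communication stay below eight.
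\end{abstract}

\maketitle

\textit{Introduction}---When two otherwise isolated quantum systems are coupled, they evolve by a bipartite unitary. This describes a pair of interacting spins as well as a gate between two nodes of a distributed quantum computer. Two numbers measure the nonlocality of such an interaction. Its \emph{capacity} is the number of ebits that Alice and Bob can generate per use, and its \emph{cost} is the number of ebits they must spend per use to simulate it.

The corresponding numbers for a pure state coincide, which singles out the entropy of entanglement as its measure \cite{BBPS96}. For mixed states they can differ. This remains true when local operations and classical communication (LOCC) are enlarged to the PPT-preserving channels of Rains \cite{Rai01,WD17}, and even when correlated catalysts are allowed \cite{APS26}. It is natural to ask on which side of this divide unitary interactions fall.

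The LOCC-assisted capacity of a unitary is the largest increase of entanglement entropy in one use, optimized over ancillas of unbounded dimension \cite{BHLS03,LHL03}. B\"auml, Das, and Wilde gave an efficiently computable upper bound, the bidirectional max-Rains information, which holds even for the PPT-assisted capacity \cite{BDW18,DBW20}. They also reduced bicovariant gates, such as the CNOT, to their Choi states. References~\cite{BDWW19,GS21} developed the resource theory of bipartite channels, and \cite{BDWW19} posed the determination of capacities, costs, and conversion rates as its main problem. Recently, the logarithmic negativity of a unitary was shown to be attained on a product input \cite{BP26}. These results leave the PPT-assisted capacity undetermined even for a weak Ising interaction $e^{i\gamma Z\otimes Z}$, where they place it between about $1.91\gamma$ \cite{CLVV03} and $2.89\gamma$.

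In this paper, we solve the PPT-assisted problem for all finite-dimensional unitaries. Capacity and cost are equal, and they are given by an efficiently computable single-letter formula. For the weak Ising interaction, the answer to first order is $\pi\gamma/(2\ln2)\approx2.27\gamma$, so neither earlier bound is tight. In higher dimension, the advantage of PPT assistance over LOCC is unbounded.

The formula comes from complex interpolation. For diagonal gates, the norm involved is an interpolation norm for Schur multipliers studied by Pisier \cite{Pis10}, and interpolation has also been applied to the PPT distillation of states \cite{Lam26}. Our main work lies in achievability. We show that a shared memory can be encoded so that its normalization is changed by an arbitrary nonlocal positive operator, at almost no net cost in entanglement. The encoding combines instantaneous nonlocal measurement \cite{BK11}, private simultaneous messages \cite{FKN94}, embezzling \cite{vDH03}, and the shield of a private state \cite{HPHH08}.

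\textit{Capacity and Cost of a Unitary Interaction}---All systems are finite dimensional and split between Alice and Bob. We write $Z^\Gamma$ for the transpose on Bob's factor, also when $Z$ is rectangular; for a vector, this is its matrix of coefficients. For a linear map, $\mathcal S^\Gamma:=\Gamma\circ\mathcal S\circ\Gamma$. A channel $\mathcal P$ is PPT-preserving if $\mathcal P^\Gamma$ is also a channel. We set $\Ad_u(Z):=uZu^\dag$, and $\Phi_K$ is the maximally entangled state of Schmidt rank $K$. The gate is a unitary $U:A'B'\to AB$ with $A'\simeq A$ and $B'\simeq B$, and $d\geq2$ bounds both local dimensions.

For any bipartite operator $u:A'B'\to AB$, define the Haagerup-type norm
\begin{equation}
\|u\|_h:=\inf_{u=\sum_k a_k\otimes b_k}\Big\|\sum_ka_k^\dag a_k\Big\|_\infty^{1/2}\Big\|\sum_kb_k^\dag b_k\Big\|_\infty^{1/2}.
\end{equation}
It is submultiplicative under products and tensor products. By the factorization formula for the diamond norm \cite{KSV02}, it equals the diamond norm of $Z\mapsto\sum_ka_kZb_k^T$. Hence
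\begin{equation}\label{eq:neg}
\|(uZ)^\Gamma\|_1\leq\|u\|_h\|Z^\Gamma\|_1 .
\end{equation}
The diamond norm is attained at rank one. So $\|u\|_h$ is the largest sum of Schmidt coefficients of $uv$ over product unit vectors $v$ on $L_AA'\!:\!B'L_B$, with $L_A\simeq A'$ and $L_B\simeq B'$ (see also \cite{BP26}). For a vector $w$, the norm $\|w\|_h$ is the sum of its Schmidt coefficients and $\|w^\dag\|_h$ is the largest one. This, and an expansion in Alice's matrix units, give
\begin{equation}\label{eq:equiv}
|A'|^{-1/2}\|u\|_\infty\leq\|u\|_h\leq(|A||A'|)^{1/2}\|u\|_\infty .
\end{equation}
We mark dual norms with a star. Every linear functional $\mu$ can be written, with $v$ as above, as
\begin{equation}\label{eq:rep}
\mu(u)=\langle w|u|v\rangle,\qquad\|w^\dag\|_h\leq\|\mu\|_h^* .
\end{equation}
Indeed, such functionals with $\|w^\dag\|_h\leq1$ form a compact, balanced, norming set. It is convex, as one sees by taking direct sums of reference systems and compressing them to the support of $v$. It is therefore the dual unit ball.

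By a \emph{family} we mean a bounded continuous operator-valued function $F$ on $0\leq\re z\leq1$, holomorphic inside, with
\[
\|F(it)\|_\infty\leq1,\qquad\|F(1+it)\|_h\leq1\qquad(t\in\mathbb R).
\]
A \emph{dual family} $\mu_z$ of functionals is defined likewise, with the dual norms. The interpolation norm is
\begin{equation}\label{eq:interp}
\|u\|_{[\theta]}:=\inf\{\lambda>0:u=\lambda F(\theta)\}=\sup|\mu_\theta(u)| ,
\end{equation}
where the infimum is over families, the supremum is over dual families, and their equality is the duality theorem \cite[Cor.~4.5.2]{BL76}. Translating $\mu_z$ vertically, or multiplying a fixed $\mu$ by an exponential in $z$, gives
\begin{align}
|\mu_z(u)|&\leq\|u\|_{[\re z]},\label{eq:shift}\\
|\mu(u)|&\leq\|u\|_{[\theta]}(\|\mu\|_\infty^*)^{1-\theta}(\|\mu\|_h^*)^\theta.\label{eq:geom}
\end{align}
We now define
\begin{equation}\label{eq:R}
R_\theta(U):=\frac2\theta\log_2\|U\|_{[\theta]},\qquad R(U):=\lim_{\theta\downarrow0}R_\theta(U).
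\end{equation}
In proofs we use $r_\theta:=\theta^{-1}\ln\|U\|_{[\theta]}$ and $r:=\frac{\ln2}{2}R(U)$.

The limit exists because $R_\theta$ is nondecreasing in $\theta$, by \eqref{eq:shift} and the three-lines theorem. It is nonnegative by \eqref{eq:geom} with $\mu(u)=\langle Uv|u|v\rangle$ and $v$ a product unit vector. The two boundary norms and their duals are submultiplicative under tensor products, so \eqref{eq:interp} gives $R(U\otimes U')=R(U)+R(U')$.

The endpoint $R_1(U)=2\log_2\|U\|_h$ is the logarithmic negativity of the gate \cite{BP26}. It is also the bidirectional max-Rains information, which lies between that quantity and its value on product inputs \cite{BDW18,BDWW19}.

Let us specify the two tasks. An $(n,M,\varepsilon)$ generation protocol interleaves $n$ uses of $U$ with PPT-preserving channels, starts with no shared resource, and ends in a state of fidelity at least $1-\varepsilon$ with $\Phi_M$ \cite{BDW18}. The capacity $Q^{2\to2}_{\PPT}(U)$ is the largest asymptotic rate $\frac1n\log_2M$ with $\varepsilon\to0$.

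An $(n,K,\varepsilon)$ sequential simulation consists of $n$ PPT-preserving channels with a common memory, initially $\Phi_K$. Each returns its output before the next input arrives \cite{BDWW19}. The final state of any adaptive tester must be within trace distance $\varepsilon$ of its state after $n$ true uses of $U$. The cost $E^{2\to2}_{\PPT}(U)$ is the least asymptotic rate $\frac1n\log_2K$ with $\varepsilon\to0$. In the easier task of parallel simulation, all inputs arrive together. Our main result is the following:

\begin{theorem}\label{th:main}
For every finite-dimensional bipartite unitary $U$,
\[
Q^{2\to2}_{\PPT}(U)=E^{2\to2}_{\PPT}(U)=R(U).
\]
The cost of parallel simulation is also $R(U)$, and the strong converse holds for all three tasks.
\end{theorem}

It follows that any nonproduct unitary $U$ sequentially simulates any other one $U'$ at the optimal PPT-assisted rate $R(U)/R(U')$. This rate is reached by passing through ebits. A higher rate, followed by entanglement generation with $U'$, would exceed the capacity of $U$.

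We start with the converse bounds. Take an $(n,M,\varepsilon)$ protocol and a family with $U=\lambda F(\theta)$. Replace each use of the gate by $Z\mapsto F(z)ZF(\bar z)^\dag$, and call the final operator $\omega(z)$. PPT-preserving channels increase neither $\|Z\|_1$ nor $\|Z^\Gamma\|_1$. So the holomorphic function $\Tr[\Phi_M\omega(z)]$ has modulus at most one on $\re z=0$. By \eqref{eq:neg} and $\|\Phi_M^\Gamma\|_\infty=1/M$, it has modulus at most $1/M$ on $\re z=1$. The three-lines theorem gives $1-\varepsilon\leq\lambda^{2n}M^{-\theta}$, and therefore
\begin{equation}
1-\varepsilon\leq2^{-\theta(\log_2M-nR_\theta(U))}.
\end{equation}
At $\theta=1$ this is the bound of \cite{BDW18}. For small $\theta$, it is a strong converse at every rate above $R(U)$.

The converse for the cost rests on a test that recognizes $U^{\otimes n}$.

\begin{lemma}\label{lem:test}
For each $\delta>0$ and all large $n$, there are functionals $\nu_n$ with $\|\nu_n\|_\infty^*\leq1$, $\|\nu_n\|_h^*\leq e^{-n(r-2\delta)}$, and $\nu_n(U^{\otimes n})\to1$.
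\end{lemma}

\textit{Proof.} For each $n$, choose a dual family $\mu_z$ with $\mu_{1/n}(U)\geq(1-n^{-2})e^{r/n}$. Put $G_n(z):=e^{-rz}\mu_{z/n}(U)^n$. By \eqref{eq:shift},
\[
|G_n(x+it)|\leq e^{(r_{x/n}-r)x},
\]
and $G_n(1)\to1$. Montel's theorem and the maximum principle imply that $G_n\to1$ locally uniformly on $\re z>0$.

Let $k(z):=\sinh^2(\delta z)/(\pi\delta z^2)$. Then $k(it)$ is a probability density, and $\int|k(x+it)|\,dt\leq e^{2\delta x}/(\delta x)$ for $x>0$. Define
\[
\nu_n:=\int_{\mathbb R}e^{-rz}k(z)\,\mu_{z/n}^{\otimes n}\,dt,\qquad z=x+it .
\]
By Cauchy's theorem, this does not depend on $x\in[0,n]$. The choices $x=0$ and $x=n$ give the two norm bounds. The choice $x=1$ and dominated convergence give $\nu_n(U^{\otimes n})\to\int k(1+it)\,dt=1$.\qed

Suppose that a parallel $(n,K,\varepsilon)$ simulation implements a channel $\mathcal S$ with Kraus operators $S_j$, and let $\tau:=\sum_j|\nu_n(S_j)|^2$. We can write $\nu_n(u)=\langle\phi|u|\psi\rangle$ with $\|\phi\|,\|\psi\|\leq1$, so $\tau\geq|\nu_n(U^{\otimes n})|^2-\varepsilon$. Using \eqref{eq:rep} instead,
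\[
\tau=\Tr[(ww^\dag)^\Gamma\mathcal S(vv^\dag)^\Gamma]\leq Ke^{-2n(r-2\delta)} .
\]
Thus $\varepsilon\to1$ at every rate below $R(U)$. A sequential simulation is also a parallel one, so it remains to prove achievability.

\textit{Reweighting a Shared Memory}---We first need a way to account for entanglement. Call a finite set of product operators $\{A_j\}$ \emph{admissible} if $Q=\sum_jA_j^\dag A_j$ satisfies $Q\leq I$ and $Q^\Gamma\leq I$. The second condition is the first one with Bob's factors complex conjugated. So admissible sets are closed under composition and tensor products.

For a linear map $\mathcal S$ between spaces of possibly rectangular bipartite operators, let $\kappa(\mathcal S)$ be the infimum of $\|C\|_\infty$ over all representations
\begin{equation}\label{eq:kappa}
\mathcal S^\Gamma(Z)=\sum_{j,k}C_{jk}A_jZB_k^\dag
\end{equation}
with $\{A_j\}$ and $\{B_k\}$ admissible. A fixed operator is regarded as a map on $\mathbb C$. This is a variant of the $\kappa$-entanglement of \cite{WW20,BDWW19,GS21}.

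The quantity $\kappa$ is submultiplicative under composition and tensor products. It is subadditive, since two admissible sets can be merged with weights $\sqrt p$ and $\sqrt{1-p}$. It takes the same value on $\mathcal S$ and on $\mathcal S^\#(Z):=\mathcal S(Z^\dag)^\dag$. It is at most one for the identity map, the trace, and every separable state. For the map $v\mapsto uv$ on vectors, it is at most $\|u\|_h$. Hence $\kappa(\Ad_u)\leq\|u\|_h^2$ and $\kappa(\Phi_K)\leq K$.

The next lemma adapts the construction of \cite{APE03,WW20}.

\begin{lemma}\label{lem:bank}
Let $\mathcal S_j$ be completely positive maps whose sum does not increase the trace. Let $K,K_j$ be positive integers with
\[
K>2+\sum\nolimits_j(K_j+1)\kappa(\mathcal S_j).
\]
Then a PPT-preserving channel maps every $\rho\otimes\Phi_K$ to $\sum_j\mathcal S_j(\rho)\otimes\Phi_{K_j}\otimes|jj\rangle\langle jj|$, plus a shared failure flag carrying the remaining trace.
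\end{lemma}

\textit{Proof.} Let $\mathcal S$ be the channel from $\rho$ to this output. Its failure part has $\kappa\leq1+\sum_j\kappa(\mathcal S_j)$, so $\mathcal S$ has a representation \eqref{eq:kappa} with $\|C\|_\infty\leq K-1$. Let $\mathcal G_0:=\frac12(\sum_j\Ad_{A_j}+\sum_k\Ad_{B_k})$. Averaging \eqref{eq:kappa} with the corresponding representation of $\mathcal S^\#=\mathcal S$ shows that $(K-1)\mathcal G_0\pm\mathcal S^\Gamma$ are completely positive.

Complete $\mathcal G_0$ to a channel $\mathcal G$ by sending the missing trace to a product state. Admissibility makes $\mathcal G$ PPT-preserving. Define the channel
\[
\mathcal P(\rho\otimes\tau):=\Tr[\Phi_K\tau]\,\mathcal S(\rho)+\Tr[(I-\Phi_K)\tau]\,\mathcal G^\Gamma(\rho).
\]
Since $K\Phi_K^\Gamma$ is the swap, $\mathcal P^\Gamma$ measures the swap on $\tau$ and, on outcome $\pm1$, applies $[(K\mp1)\mathcal G\pm\mathcal S^\Gamma]/K$. So $\mathcal P^\Gamma$ is completely positive.\qed

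With a large stock of ebits, a map $\mathcal S$ thus costs about $\log_2\kappa(\mathcal S)$ ebits, and it earns ebits if $\kappa(\mathcal S)<1$. Both of our protocols follow from the next statement.

\begin{proposition}\label{prop:weight}
Let $W>0$ act on $L=L_AL_B$, and let $0<\delta<1$. There are a channel $\mathcal E$ from $L$ to a bipartite system, a trace-nonincreasing completely positive map $\mathcal D$ with $\mathcal D\circ\mathcal E=\mathrm{id}$, and a number $\Lambda>0$ such that
\[
\kappa(\mathcal E\circ\Ad_W)\leq\Lambda,\qquad\kappa(\Ad_{W^{-1}}\circ\,\mathcal D)\leq(1+\delta)/\Lambda .
\]
Moreover, $\log\Lambda$ is bounded above by a polynomial in $|L|$, $1/\delta$, and $\log\max\{\|W\|_\infty,\|W^{-1}\|_\infty\}$.
\end{proposition}

In words, Alice and Bob can store the vector $Wv$ while paying only for the entanglement of $v$, apart from a deposit of $\log_2\Lambda$ ebits that is returned on decoding.

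\textit{Proof.} It suffices to obtain $1+O(\delta)$ in place of $1+\delta$. Rescaling $W$ only rescales $\Lambda$, so let the least eigenvalue of $W^{-2}$ be $|L|/\delta$. Rounding the eigenvalues up to integers gives an operator $\tilde W$ with $\|(\tilde W^{-1}W)^{\pm1}\|_h\leq1+\delta$, by \eqref{eq:equiv}. We may therefore assume that $W^{-2}$ has integer eigenvalues, the largest being $m$.

\emph{Step 1: making the weight diagonal in a product basis.} We use probabilistic port-based teleportation of an $|L|$-dimensional system through $q$ maximally entangled ports \cite{IH09}. The sender learns whether it succeeded, and on success the state appears exactly in a port known to her. The success probability is independent of the input and can be taken to be
\[
p=\mathbb E\,\frac{q}{|L|(|L|+\lambda_1)},
\]
where $\lambda_1$ is the first row of the Young diagram measured on $q-1$ maximally mixed states \cite{SSMH17,CLM21}. Since $\mathbb E\lambda_1\leq q/|L|+\sqrt{q|L|}$ \cite{OW16}, Jensen's inequality gives $1/p\leq1+\delta$ for some $q$ polynomial in $|L|/\delta$.

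As in \cite{BK11}, Bob teleports $L_B$ to Alice in the standard way and keeps his outcome. Alice port-teleports all of $L$ and obtains a port $x\in\mathbb Z_q$. Bob undoes his Pauli error in every port and measures $W^{-2}$ there, obtaining a list $y=(y_k)_{k\in\mathbb Z_q}$. Then $y_x$ is the outcome of measuring $W^{-2}$ on the input.

Carry out these steps coherently and keep the successful branch. This gives an isometry $J:L\to L'$ of the form
\[
Jv=p^{-1/2}(C_A\otimes C_B)(v\otimes|\Phi_K\rangle),
\]
with local contractions $C_A,C_B$. If $\{P_x\}$ and $\{Q_y\}$ are the local projective measurements that read $x$ and $y$, then
\begin{equation}\label{eq:J}
\Omega J=JW^{-2},\qquad\Omega:=\sum_{x,y}y_x\,P_x\otimes Q_y .
\end{equation}
The ket $|\Phi_K\rangle$ and its bra have $h$-norms $K^{\pm1/2}$. Hence $1\leq\|J\|_h\|J^\dag\|_h\leq1+\delta$.

\emph{Step 2: reweighting a vector.} The idea is to let a shared random integer $s$ determine $\lceil s/y_x\rceil$ without exposing anything else about $x$ and $y$. This map is $y_x$-to-one, and its multiplicity supplies the weight.

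Fix an integer $n_0$, put $S=mn_0$, and identify $\mathbb Z_S$ with $\{1,\dots,S\}$. On the group $G=\mathbb Z_q\times\mathbb Z_S\times\mathbb Z_S^q$, define $\dec(k,b,\tau):=\tau_k-b$. Following \cite{FKN94}, a seed $\ell=(s,c,t)\in\mathbb Z_S\times\mathbb Z_q\times\mathbb Z_S^q$ determines two messages
\begin{align*}
g^A_{x\ell}&:=(x+c,\ t_{x+c},\ 0),\\
g^B_{y\ell}&:=\big(0,\ 0,\ (t_k+\lceil s/y_{k-c}\rceil)_k\big).
\end{align*}
For fixed $x,y,s$, the map $(c,t)\mapsto g_{xy\ell}:=g^A_{x\ell}+g^B_{y\ell}$ is injective. Its image lies in $\dec^{-1}(\lceil s/y_x\rceil)$, and it fills this set because both have $|G|/S$ elements.

Let $\chi_j$, $j\in G$, be the characters of $G$. On $E=\mathbb C^G\otimes\mathbb C^G$, take the Bell basis
\[
\langle\beta_{g,e}|:=|G|^{-1/2}\sum\nolimits_j\chi_j(g)\langle j+e,j|,\qquad g,e\in G .
\]
The projectors $\Pi_g:=\sum_e|\beta_{g,e}\rangle\langle\beta_{g,e}|$ are the joint spectral projectors of the simultaneous shifts of both factors. They are thus diagonal in the product Fourier basis. With $H_n:=\sum_{k\leq n}1/k$, the operator
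\[
\xi:=\frac{S}{|G|^2H_{n_0}}\sum_{g:\,\dec g\leq n_0}\frac{\Pi_g}{\dec g}
\]
is therefore a separable state. Its harmonic weights are those of \cite{vDH03}. Define
\begin{align}
Y&:=\sum_{x,y,\ell,e}P_x\otimes Q_y\otimes|\ell e,\ell e\rangle\langle\beta_{g_{xy\ell},e}|\nonumber\\
&=|G|^{-1/2}\sum_{\ell,e,j}a_{\ell j}\otimes b_{\ell j}\otimes|\ell e,\ell e\rangle\langle j+e,j| ,\label{eq:Y}
\end{align}
where $a_{\ell j}=\sum_x\chi_j(g^A_{x\ell})P_x$ and $b_{\ell j}=\sum_y\chi_j(g^B_{y\ell})Q_y$ are local unitaries.

On the range of $P_x\otimes Q_y\otimes\Pi_g$, the operator $Y^\dag Y$ equals the number of $s$ with $\lceil s/y_x\rceil=\dec g$. This number is at most $y_x$, with equality if $\dec g\leq n_0$. By \eqref{eq:J},
\[
V:=Y\Omega^{-1/2}J=YJW
\]
is thus a contraction on $LE$, and it is isometric on $L\otimes\operatorname{supp}\xi$.

Consider the map $\mathsf e(v):=V(Wv\otimes\xi)$, which sends a vector to an operator with domain $E$, and the map $\mathsf d(Z):=W^{-1}\Tr_E[V^\dag Z]$ in the opposite direction. We have $\mathsf d(Z)=J^\dag\Tr_E[Y^\dag Z]$. By \eqref{eq:Y}, the map $Z\mapsto\Tr_E[Y^\dag Z]$ has a representation \eqref{eq:kappa} with $C=|G|^{-1/2}I$ and
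\[
A_{\ell ej}=a_{\ell j}^\dag\langle\ell e|\otimes\langle j|,\qquad B_{\ell ej}=\langle j+e|\otimes b_{\ell j}^T\langle\ell e| .
\]
Both sets have $Q=I$. Hence
\[
\kappa(\mathsf d)\leq\kappa_{\mathsf d}:=|G|^{-1/2}\|J^\dag\|_h .
\]

Next, $\mathsf e(v)=Y(\Omega^{-1}Jv\otimes\xi)$. The operator $Y(\Omega^{-1}\otimes\xi)$ is the sum \eqref{eq:Y} with each term multiplied by $S\Delta_s/(|G|^2H_{n_0})$, where
\[
\Delta_s:=\sum_{x,y:\ s\leq y_xn_0}\frac{P_x\otimes Q_y}{y_x\lceil s/y_x\rceil}.
\]
There are $|G|^3/S$ terms for each $s$, so subadditivity gives
\[
\kappa(\mathsf e)\leq|G|^{1/2}\|J\|_h\,H_{n_0}^{-1}\sum\nolimits_s\|\Delta_s\|_h .
\]
The $h$-norm of an operator $\sum_xP_x\otimes Z_x$ is at most $q$ times its operator norm. The spectrum of $\Delta_s$ lies in $[\frac1{s+m},\frac1s]$ for $s\leq n_0$, and in $[0,\frac1s]$ for all $s$. Subtracting $I/s$ in the first range, we find $\sum_s\|\Delta_s\|_h\leq H_{n_0}+2qH_m$. With $n_0=\lceil e^{2qH_m/\delta}\rceil$, we obtain
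\[
\kappa(\mathsf e)\leq\kappa_{\mathsf e}:=(1+\delta)|G|^{1/2}\|J\|_h ,
\]
and $1\leq\kappa_{\mathsf e}\kappa_{\mathsf d}\leq(1+\delta)^2$.

\emph{Step 3: restoring positivity.} We apply $V$ to one of many copies of $E$, in superposition. The off-diagonal terms then factor into the maps of Step~2, and a shield makes the diagonal terms negligible.

The shield is the unitary $\Theta=\sum_{a,b=1}^De^{2\pi iab/D}|ab\rangle\langle ba|$ of \cite{HPHH08}. Its partial transpose is $\sum_{a,b}e^{2\pi iab/D}|aa\rangle\langle bb|$, and this matrix of phases has norm $\sqrt D$. The admissible sets $\{|aa\rangle/\sqrt D\}$ and $\{\langle aa|\}$ give
\[
\kappa(\Theta/D^2)\leq D^{-1/2},\qquad\kappa(\Tr[\Theta^\dag\,\cdot\,])\leq D^{1/2}.
\]
Let $\mathsf e'$ and $\mathsf d'$ be the tensor products of $\mathsf e$ and $\mathsf d$ with these two maps.

Append a fixed product vector of $E$ to the output $O$ of $V$, so that $V:LE\to OE$. Take $N$ slots, each a copy of $E\otimes\mathbb C^D\otimes\mathbb C^D$ in the separable state $\xi':=\xi\otimes I/D^2$. Let $V_k$ be $V\otimes\Theta$ acting on $L$ and slot $k$, and put
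\begin{gather*}
\hat V:=N^{-1/2}\sum\nolimits_{k=1}^N|kk\rangle\otimes V_k,\\
\mathcal E(Z):=\hat V(Z\otimes\xi'^{\otimes N})\hat V^\dag,\quad\mathcal D(Z):=\Tr_{\rm slots}[\hat V^\dag Z\hat V].
\end{gather*}
The operator $\hat V$ is a contraction and is isometric on $L\otimes\operatorname{supp}\xi'^{\otimes N}$. So $\mathcal E$ is a channel, $\mathcal D$ does not increase the trace, and $\mathcal D\circ\mathcal E=\mathrm{id}$. Expand
\begin{align*}
\mathcal E\circ\Ad_W&=N^{-1}\sum\nolimits_{k,l}|kk\rangle\langle ll|\otimes\mathcal E_{kl},\\
\Ad_{W^{-1}}\circ\,\mathcal D&=N^{-1}\sum\nolimits_{k,l}\langle kk|\cdot|ll\rangle\otimes\mathcal D_{kl}.
\end{align*}
For $k\neq l$, the ket and the bra of the input meet different slots. Up to a local reordering of factors,
\begin{align*}
\mathcal E_{kl}&=\mathsf e'\otimes\mathsf e'^{\#}\otimes\xi'^{\otimes(N-2)},\\
\mathcal D_{kl}&=\mathsf d'\otimes\mathsf d'^{\#}\otimes\Tr^{\otimes(N-2)} .
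\end{align*}
For the diagonal terms, $\kappa(\mathcal E_{kk})\leq D^2\|VW\|_h^2$. Also $\kappa(\mathcal D_{kk})\leq\|W^{-1}V^\dag\|_h^2$, because $\Theta$ cancels under the trace.

Partial transposition turns $\langle kk|\cdot|ll\rangle$ into $\langle kl|\cdot|lk\rangle$. These bras, and these kets, are orthonormal product vectors as $(k,l)$ varies. Representations of the maps $\mathcal D_{kl}$ therefore combine into one with a block-diagonal matrix $C$. We conclude that
\begin{align*}
\kappa(\mathcal E\circ\Ad_W)&\leq N\kappa_{\mathsf e}^2/D+D^2\|VW\|_h^2,\\
\kappa(\Ad_{W^{-1}}\circ\,\mathcal D)&\leq N^{-1}\max\{D\kappa_{\mathsf d}^2,\ \|W^{-1}V^\dag\|_h^2\}.
\end{align*}
Choose the least $D$ for which the first entry attains the maximum. Then choose the least $N\geq2$ for which the first bound is at most $\Lambda:=(1+\delta)N\kappa_{\mathsf e}^2/D$. The second bound is then $(1+O(\delta))/\Lambda$.

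Finally, $\log m$ and the logarithms of the dimensions in Steps~1 and~2 are polynomially bounded. By \eqref{eq:equiv}, so are the logarithms of $\kappa_{\mathsf e}$, $1/\kappa_{\mathsf d}$, and the two $h$-norms above. The same follows for $\log D$ and $\log\Lambda$.\qed

\textit{Entanglement Generation}---We now achieve the rate $R(U)$, which we may assume positive. Take $\nu_n$ from Lemma~\ref{lem:test} and write $\nu_n(u)=\Tr[X^\dag u]$, so that $\|X\|_1\leq1$. Let $L$ be a copy of the $n$ inputs, and write $|Z\rangle\!\rangle:=\sum_kZ|k\rangle\otimes|k\rangle_L$.

In \eqref{eq:rep} we may take $v=|\sigma^{1/2}\rangle\!\rangle$, with $\sigma$ a product state. Average each factor of $\sigma$ with the maximally mixed state. The old $v$ is obtained from the new one by operators of norm at most $\sqrt2$ on $L_A$ and $L_B$, which we absorb into $w$. Now
\[
\sigma\geq\frac{I}{4d^{2n}},\quad w=|X\sigma^{-1/2}\rangle\!\rangle,\quad\|w^\dag\|_h\leq2e^{-n(r-2\delta)} .
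\]
Choose a state $\rho>0$ with $\rho\geq(1-1/n)(X^\dag X)^{1/2}$. Let $W$ on $L$ be the transpose of $(\sigma^{-1/2}\rho\,\sigma^{-1/2})^{1/2}$. Then $\psi:=Wv$ is a unit vector, $\|W\|_\infty\leq2d^n$, and
\[
\|W^{-1}w\|^2=\Tr[X\rho^{-1}X^\dag]\leq(1-1/n)^{-1}.
\]
Moreover, $\langle W^{-1}w|U^{\otimes n}|\psi\rangle=\nu_n(U^{\otimes n})\to1$.

Let $\phi_1$ be the unit vector along $W^{-1}w$. Let $\phi_2\perp\phi_1$ be a unit vector such that $U^{\otimes n}\psi$ lies in their span. The probabilities $p_j:=|\langle\phi_j|U^{\otimes n}|\psi\rangle|^2$ sum to one, and $p_1\to1$. For large $n$,
\[
\|\phi_1^\dag W\|_h\leq c_1:=3e^{-n(r-2\delta)},\quad\|\phi_2^\dag W\|_h\leq c_2:=2d^n .
\]

Apply Proposition~\ref{prop:weight} to $W$. The state $\mathcal E(\psi\psi^\dag)$ has $\kappa\leq\Lambda$, since $v$ is a product vector. The maps $\mathcal S_j:=\langle\phi_j|\mathcal D(\cdot)|\phi_j\rangle$ have $\kappa\leq2c_j^2/\Lambda$.

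One cycle starts from a fixed, sufficiently large number $k$ of ebits. Alice and Bob prepare $\mathcal E(\psi\psi^\dag)$ by Lemma~\ref{lem:bank}, apply $U^{\otimes n}$, and perform $\{\mathcal S_1,\mathcal S_2\}$ by the same lemma. Since $\mathcal D\circ\mathcal E=\mathrm{id}$, outcome $j$ has probability $p_j$, and the failure flag never occurs. They are left with at least $k-2\log_2c_j-O(1)$ perfect ebits, where the constant is absolute. The deposit is returned for both outcomes, and the mean gain per gate is at least $R(U)-4\delta/\ln2-o(1)$ as $n\to\infty$.

Fix $\delta$ small and $n$ large, so that the mean gain is positive, and run $T$ cycles from a stock of $k+\lceil T^{2/3}\rceil$ ebits. The gains are bounded, independent, and identically distributed. By Kolmogorov's inequality, with probability tending to one the stock never falls below $k$, and the total gain is within $T^{2/3}$ of its mean.

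It remains to supply the initial stock. Since $\|U\|_h>1$, the gate maps some product vector to an entangled one. Entanglement concentration \cite{BBPS96} therefore yields the stock from $O(T^{2/3})$ further uses, with vanishing error. Hence $Q^{2\to2}_{\PPT}(U)\geq R(U)$.

\textit{Sequential Simulation}---The simulator will store a polynomial in its memory. We therefore first reduce to periodic families, as in \cite{Cwi78}.

\begin{lemma}\label{lem:poly}
Let $0<\theta\leq\frac12$ and $0<\delta<1$. There are $T$ and $N$, polynomial in $d/(\theta\delta)$, such that for every family $F$ there is a family
\begin{equation}\label{eq:laurent}
\tilde F(z)=\sum_{|k|\leq N}F_ke^{\lambda_kz},\qquad\lambda_k:=2\pi k/T,
\end{equation}
with $\tilde F(\theta)=F(\theta)/(1+\delta)$.
\end{lemma}

\textit{Proof.} Let $g(z):=[\sinh(\pi z/T)/(\pi z/T)]^2$. Then $g(ikT)=\delta_{k0}$, and
\[
\sum_{k\in\mathbb Z}|g(x+it+ikT)|=\frac{\sinh(2\pi x/T)}{2\pi x/T}.
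\]
So $\sum_kF(z+ikT)g(z-\theta+ikT)$ is $iT$-periodic, equals $F(\theta)$ at $\theta$, and has boundary norms at most $1+O(T^{-2})$.

By \eqref{eq:equiv} and the boundary bounds, the $k$th term of its Fourier series has operator norm $O(de^{-2\pi|k|\theta/T})$ at $z=\theta$. The Fej\'er mean of order $N$ keeps the boundary bounds, and it changes the value at $\theta$ by $O(dT^2/(\theta^2N))$. Adding a constant restores that value and raises the boundary norms by $O(d^2T^2/(\theta^2N))$. Choose $T$ and then $N$ so that they are at most $1+\delta$, and rescale.\qed

Fix $\theta\leq\frac12$, $s>r_\theta$, and $0<\delta<1$. By Lemma~\ref{lem:poly}, there is a family $F$ of the form \eqref{eq:laurent} with $F(\theta)=e^{-\theta s}U$. We simulate a block of $n$ calls.

Put $P=2nN+1$, $z_p=1+ipT/P$ for $p\in\mathbb Z_P$, and $L=\mathbb C^P\otimes\mathbb C^P$. Identify $f(z)=\sum_{|k|\leq nN}f_ke^{\lambda_kz}$ with the vector $P^{-1}\sum_pf(z_p)|pp\rangle$. Let $L_j\subset L$ consist of those $f$ of degree at most $jN$, and let $v$ be the constant function one. The operator
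\[
V:=\sum\nolimits_p|pp\rangle\langle pp|\otimes F(z_p)
\]
acts from $L_{j-1}\otimes A'B'$ to $L_j\otimes AB$ as multiplication by $F$. Directly from the definition, $\|v\|_h\leq1$ and $\|V\|_h\leq1$.

Define a bra $w=\sum_pw_p\langle pp|$ by
\[
w(f):=e^{n\theta s}\sum_{\lambda_k\geq-n(s+\delta)}f_ke^{\lambda_k\theta}.
\]
Fourier inversion gives $|f_k|e^{\lambda_k}\leq P^{-1}\sum_p|f(z_p)|$. Hence $\|w\|_h=\max_p|w_p|\leq Pe^{n(s+\delta)}$. With $\eta:=\sqrt P\,e^{-n\theta\delta}$, the omitted terms obey
\begin{equation}\label{eq:tail}
|w(f)-e^{n\theta s}f(\theta)|\leq\eta\Big(\sum\nolimits_k|f_k|^2\Big)^{1/2}.
\end{equation}

We next choose weights that make $v$, $V$, and $w$ nearly contractive. Equip $L_j$ with the Hilbert norm
\[
|f|_j^2:=e^{2j\theta s}|f(\theta)|^2+\eta\sum\nolimits_k|f_k|^2 .
\]
Multiplication by $F$ is a contraction from $|\cdot|_{j-1}$ to $|\cdot|_j$. Indeed, $e^{\theta s}F(\theta)$ is unitary, and Parseval's identity on $\re z=0$ controls the second term. With $\Pi_j$ the projector onto $L_j$, define $W_j>0$ on $L$ by
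\[
\|W_jx\|^2:=|\Pi_jx|_j^2+\gamma_j^2\|x-\Pi_jx\|^2 ,
\]
where $\gamma_n=1$ and $\gamma_{j-1}=\max\{1,\eta^{-1/2}\|W_jV\|_\infty\}$. For $x\in L\otimes A'B'$, we then have
\[
\|W_jVx\|\leq|\Pi_{j-1}x|_{j-1}+\sqrt\eta\,\gamma_{j-1}\|x-\Pi_{j-1}x\| .
\]
By Cauchy--Schwarz and \eqref{eq:tail}, each of
\[
u_0:=W_0v,\quad u_j:=W_jVW_{j-1}^{-1},\quad u_{n+1}:=wW_n^{-1}
\]
has operator norm at most $\sqrt{1+\eta}$.

On $L_j$, the norms $|\cdot|_j$ and $\|\cdot\|$ differ by a factor $e^{O(n)}$, so $\|W_j^{\pm1}\|_\infty\leq e^{O(n^2)}$. Proposition~\ref{prop:weight} gives $\mathcal E_j,\mathcal D_j,\Lambda_j$ with $\log\Lambda_j\leq\operatorname{poly}(n)$. The simulator uses the trace-nonincreasing maps
\[
\mathcal S_j:=(1+\eta)^{-1}\,\mathcal E_j\circ\Ad_{u_j}\circ\,\mathcal D_{j-1},\qquad0\leq j\leq n+1,
\]
where $\mathcal D_{-1}$ and $\mathcal E_{n+1}$ are omitted. The map $\mathcal S_0$ prepares the memory, $\mathcal S_j$ answers call $j$, and $\mathcal S_{n+1}$ clears the memory. Their values of $\kappa$ are at most
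\[
\Lambda_0,\qquad(1+\delta)\Lambda_j/\Lambda_{j-1},\qquad(1+\delta)\|w\|_h^2/\Lambda_n .
\]

Implement these maps by Lemma~\ref{lem:bank}. Each step divides the Schmidt rank of the stock by the corresponding bound. There is a further loss of at most a factor $1+\delta$, as long as the ranks exceed a constant depending on $\delta$. The bounds telescope, so a reserve of $\operatorname{poly}(n)$ ebits ensures this condition. The block consumes $n[2s/\ln2+O(\delta)]+O(\log n)$ ebits and returns the reserve.

To bound the error, purify the tester. Let $f(z)$ be its final vector when every call is answered by $F(z)$. Then $\|f(it)\|\leq1$, and $e^{n\theta s}f(\theta)$ is the ideal final vector. Since $\mathcal D_j\circ\mathcal E_j=\mathrm{id}$, the branch without a failure flag leaves the tester with $(1+\eta)^{-(n+2)/2}w(f)$. By \eqref{eq:tail}, which also holds for vector-valued $f$, this is within $O(n\eta)$ of the ideal vector. The failure branches thus have total probability $O(n\eta)$.

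For $n'$ calls in all, use consecutive blocks of length $n=\lceil\ln^2n'\rceil$, padding the last with dummy calls. The errors add up to $O(n'\eta)\to0$, and the reserve is $o(n')$. Letting $\delta\to0$, $s\to r_\theta$, and $\theta\to0$ gives $E^{2\to2}_{\PPT}(U)\leq R(U)$. This completes the proof of Theorem~\ref{th:main}.\qed

\textit{Computing the Capacity}---The formula \eqref{eq:R} involves one copy of the gate and no unbounded ancilla. It can also be evaluated efficiently:

\begin{theorem}\label{th:sdp}
Let $U$ be a unitary with local dimensions at most $d$, and let $0<\varepsilon<1$. One can specify $\theta$ and a semidefinite program of size polynomial in $d/\varepsilon$ whose value $\lambda$ satisfies $|\frac2\theta\log_2\lambda-R(U)|\leq\varepsilon$.
\end{theorem}

\textit{Proof.} We first show that, for a small absolute constant $c$,
\begin{equation}\label{eq:rate}
r\leq r_\theta\leq r+O(\theta d\ln d)\qquad(\theta\leq c/\ln d).
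\end{equation}
Let $\theta_0<\theta$ and $r_{\theta_0}<s\leq2\ln d$, and take a family with $F(\theta_0)=e^{-\theta_0s}U$. For a unit vector $\chi$, the function $g(z):=d^{-z}\langle\chi|U^\dag F(z)|\chi\rangle$ maps the open strip into the unit disc, by \eqref{eq:equiv}. So $(1-g)/(1+g)$ maps it into the right half-plane, and it equals $\tanh[\theta_0(s+\ln d)/2]$ at $\theta_0$.

The function $\tan(\pi z/2)$ maps the strip conformally onto that half-plane. The Schwarz--Pick lemma therefore gives
\[
\left|\frac{1-g(\theta)}{1+g(\theta)}\right|\leq b:=\frac{s+\ln d}{\pi}\tan\frac{\pi\theta}2 .
\]
Thus $|g(\theta)|\geq(1-b)/(1+b)$ and $|1-g(\theta)|\leq2b$ for every $\chi$. For $X:=U^\dag F(\theta)$, this yields
\begin{align*}
\ln\|X^{-1}\|_\infty&\leq\theta s+O(\theta^3\ln^3d),\\
\|X^{-1}\|_h&\leq1+O(\theta d\ln d).
\end{align*}
The function $F(z)X^{-1}$ equals $U$ at $\theta$. Rescaling it by an exponential gives $\|U\|_{[\theta]}\leq\|X^{-1}\|_\infty^{1-\theta}\|X^{-1}\|_h^\theta$. Letting $s\to r_{\theta_0}$ and $\theta_0\to0$ proves \eqref{eq:rate}.

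Now take $\theta=c\varepsilon/d^2$, $\delta=c\varepsilon\theta$, and $T,N$ from Lemma~\ref{lem:poly}. Minimize $\lambda$ over functions $F$ of the form \eqref{eq:laurent}, subject to
\[
F(\theta)=U,\quad\|F(it)\|_\infty\leq\lambda,\quad\|F(1+it)\|_h\leq\lambda
\]
at $\lceil\pi N/\delta\rceil$ equally spaced points $t\in[0,T)$. The last constraint bounds a diamond norm, so this is a semidefinite program of polynomial size \cite{Wat13}. By Lemma~\ref{lem:poly}, its value is at most $(1+\delta)\|U\|_{[\theta]}$. By Bernstein's inequality, the constraints hold for all $t$ with $\lambda/(1-\delta)$ in place of $\lambda$. So the value is at least $(1-\delta)\|U\|_{[\theta]}$.\qed

\textit{Examples}---Every two-qubit controlled-phase gate is locally equivalent to $U_\gamma=e^{i\gamma Z\otimes Z}$ for some $0\leq\gamma\leq\pi/4$. Here $Z$ is the Pauli matrix.

\begin{theorem}\label{th:ising}
With $s=\sin2\gamma$,
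\[
R(U_\gamma)=\log_2\frac2{2-s}+\frac1{\ln2}\int_{s/(2-s)}^s\!\sqrt{\frac{s-x}{x(1-x^2)}}\,dx .
\]
\end{theorem}

For small $\gamma$, this is $\pi\gamma/(2\ln2)+O(\gamma^2)$. It is then strictly above the LOCC-assisted capacity, which is at most $1.913\gamma$ \cite{CLVV03}, and strictly below the max-Rains bound $\log_2(1+s)$.

\textit{Proof.} At $s=0$ and $s=1$, the gate creates $R_1=s$ ebits from a product state, which proves the formula. For $0<s<1$, we construct a family and a dual family that match.

Let $\sn$ be the Jacobi function with squared modulus $k^2=(1-s)/(1+s)$. Put $p(z):=-i\sqrt{1-s}\,\sn(icz)$, where $c>0$ is least with $\sn(ic)=i$. Then $p$ is periodic in the imaginary direction, is imaginary on $\re z=0$, and increases from $0$ to $\sqrt{1-s}$ on $[0,1]$. For real $x$ and $0\leq y\leq c$, the addition formula gives
\[
|\sn(x+iy)|^2=\frac{\sn^2x-\sn^2(iy)}{1-k^2\sn^2x\,\sn^2(iy)}\leq\frac2{1+k^2}.
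\]
So $|p|^2\leq1-s^2$ on the strip.

Let a dot denote differentiation in $cz/\sqrt{1+s}$. Then $\dot p^2=(1+p^2)^2-s^2$. Define holomorphic functions $\alpha$ and $\beta$ by $\alpha(0)=\gamma$ and
\[
\sin2\alpha=\frac s{1+p^2},\quad\cos2\alpha=\frac{\dot p}{1+p^2},\quad\beta=\alpha+\arctan p .
\]
Differentiation gives $\dot\alpha=-p\sin2\alpha$ and
\[
\dot\beta=\cos2\alpha-p\sin2\alpha,\qquad\ddot\beta=-s\cos2\beta .
\]
Hence $\dot\beta^2+s\sin2\beta=1$. Since $\dot\beta(1)=\sqrt{1-s}$, we get $\beta(1)=\pi/4$. By the differential equation, $\beta-\pi/4$ is odd about $z=1$, and it is real on $[0,1]$. On $\re z=1$, it is therefore imaginary, while $\dot\beta$ is real with $\dot\beta^2<1$.

For a real constant $a$, put
\begin{align*}
F(z)&:=\exp\Big(-az-\int_0^zp\,d\alpha+i\alpha\,Z\otimes Z\Big),\\
\mu_z(u)&:=\tfrac14\Tr[(I-ip\,Z\otimes Z)F(z)^{-1}u].
\end{align*}
Then $\mu_z(F(z))=1$ and $\mu_z(F'(z))=-a$. On $\re z=0$, the operator $F$ is unitary and $\|\mu_z\|_\infty^*=1$. Both functions are periodic up to a phase, hence bounded.

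Write $F=F_0I+F_1Z\otimes Z$. On $\re z=1$, we have $|\mu_z(Z\otimes Z)/\mu_z(I)|=|\tan\beta|=1$. Taking $v$ in \eqref{eq:rep} to be two local Bell pairs shows that $\|\mu_z\|_h^*\leq|\mu_z(I)|$. Furthermore, $F_0\mu_z(I)$ and $F_1\mu_z(Z\otimes Z)$ equal $(1\pm\dot\beta)/2>0$. It follows that $|F_0|+|F_1|=1/|\mu_z(I)|$ and that
\[
\frac d{dt}\ln(|F_0|+|F_1|)=\re[i\mu_z(F'(z))]=0 .
\]
Choose $a$ so that $|F_0|+|F_1|=1$ at $z=1$. Then $F$ is a family and $\mu_z$ is a dual family, so $\|F(\theta)\|_{[\theta]}=1$.

Since $p(0)=0$, we have $F(\theta)=e^{-a\theta}U_\gamma+O(\theta^2)$. Therefore
\[
r=a=\tfrac12\ln(1+\sin2\alpha(1))-\int_0^1p\,d\alpha .
\]
Substituting $x=\sin2\alpha$ gives the formula.\qed

Our second example separates the two kinds of assistance by an unbounded amount. Let $q$ be a prime power. Alice's basis states are the $d=q^2+q+1$ points of a projective plane of order $q$, and Bob's are its lines. With $N$ the incidence matrix, let $U_q:=\sum_{x,y}(-1)^{N_{xy}}|xy\rangle\langle xy|$.

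\begin{theorem}\label{th:gap}
The gate $U_q$ has $R(U_q)\geq\log_2q$. Its LOCC-assisted quantum capacity and its secret-key-agreement capacity $P^{2\to2}_{\LOCC}$, as defined in \cite{BDW18}, are less than $8$.
\end{theorem}

An LOCC simulation of $U_q$ also costs at least $\log_2q$ ebits per use. So the reversibility of Theorem~\ref{th:main} fails under LOCC by an unbounded factor.

\textit{Proof.} The matrix $C_{xy}:=(q+1)/d-N_{xy}$ has operator norm $\sqrt q$. Its signs are the phases of $U_q$, and $\sum_{x,y}|C_{xy}|=2q^2(q+1)$. Let
\[
\mu(u):=\frac1{2q^2(q+1)}\sum_{x,y}C_{xy}\langle xy|u|xy\rangle .
\]
Then $\mu(U_q)=\|\mu\|_\infty^*=1$. Local maximally entangled inputs in \eqref{eq:rep} give $\|\mu\|_h^*\leq d\sqrt q/(2q^2(q+1))\leq q^{-1/2}$. The lower bound follows from \eqref{eq:geom}.

For the upper bound, we use a fourth-moment argument from the theory of Schur multipliers \cite{Har99}. A pure input with ancillas is a block matrix $X=(X_{xy})$, and the output is $X'=X-2Y$, with $Y_{xy}=N_{xy}X_{xy}$. Two distinct points lie on only one line. So the terms of
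\[
\|Y\|_4^4=\sum\Tr[Y_{xy}Y_{x'y}^\dag Y_{x'y'}Y_{xy'}^\dag]
\]
vanish unless $x=x'$ or $y=y'$, and those with both equalities are nonnegative. Thus $\|Y\|_4^4$ is at most the sum of $\|\cdot\|_4^4$ over the block rows and block columns of $Y$. By monotonicity and pinching, this is at most $2\|X\|_4^4$.

The involution $X\mapsto X'$ therefore has norm at most $c:=1+2^{5/4}$ for the Schatten $4$-norm, and it preserves the $2$-norm. By Riesz--Thorin interpolation, $\|X\|_p\leq c^\theta\|X'\|_p$ for $1/p=1/2-\theta/4$. Differentiating at $\theta=0$ shows that the entropy of entanglement grows by at most $4\log_2c<8$.

The same bound holds for the entanglement of formation, by applying it to an optimal decomposition. That measure does not increase under LOCC, and it dominates the relative entropy of entanglement. By the privacy test \cite{WTB17}, the latter is at least $(1-\varepsilon)\log_2K-1$ for any state of fidelity $1-\varepsilon$ with a private state having $K$ key values. This bounds the key rate, and hence the ebit rate, by $4\log_2c$.\qed

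\textit{Summary and Outlook}---Under PPT assistance, one efficiently computable number governs the entanglement generation, simulation, and interconversion of finite-dimensional bipartite unitaries. The max-Rains bound of \cite{BDW18} is the member $\theta=1$ of the additive bounds $R_\theta$, whose limit at $\theta=0$ is exact. By Theorem~\ref{th:gap}, no upper bound that remains valid under PPT assistance can approximate the LOCC-assisted capacity of all gates within a constant factor.

Our theorems do not cover noisy interactions. For these, reversibility must fail in general, since a channel can prepare an irreversible mixed state. Proposition~\ref{prop:weight} makes no reference to the gate, however, and may help to determine their capacities. It would also be of interest to reduce the very large local memories that it uses, and to find the LOCC cost of the Ising interaction, for which Theorem~\ref{th:ising} provides a lower bound.

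\end{document}
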